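\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\sw}{\mathsf p}
\newcommand{\CC}{\mathcal C(G,\mu,\kappa)}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title[Exact Worst-Case Dwell Times for Compositional Abstractions]
{Exact Worst-Case Dwell Times for Compositional Abstractions of Switched
Networks with Incrementally Exponentially Stable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If each subsystem of a switched network respects its own dwell time, the network
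as a whole may still switch at every step. In this paper, we ask which dwell times
guarantee complete (approximately bisimilar) finite abstractions. We consider the
class of nonlinear discrete-time networks on a given graph, with compact boxes of
any dimension as state sets, whose frozen modes are incrementally exponentially
stable in the infinity norm with overshoot $\mu$ and rate $\kappa$. For every
switching signal, we compute the worst-case sensitivity over this class exactly.
This gives a necessary and sufficient condition for all networks in the class to
have complete finite abstractions of every precision. When it holds, the
abstractions can be built compositionally. With
$\tau=\ln\mu/\ln(1/\kappa)\ge2$ and $N$ subsystems, the local dwell time $k_d$ has
to exceed $N\tau$ on a ring and on every connected graph with two-way coupling,
and $\tau\min\{N,\lfloor2\tau\rfloor-1\}$ on a directed path. If the dwell time is
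shared within neighborhoods of radius $R$, the condition holds on all graphs
exactly when $\min\{k_d,1+R/2\}>\tau$. The precision is then independent of the
network size, and no small-gain condition is needed. Finally, we exhibit a ring of
$N$ planar subsystems whose complete abstractions of precision $1/18$ need
$2^{N^2}$ states for every local dwell time, while $2^{O(N)}$ states suffice when
$k_d=4$ and $R=6$.
\end{abstract}
\maketitle

\section{Introduction}

Finite abstractions reduce the design of switching controllers to problems on
finite graphs \cite{Tabuada}. An abstraction is called complete if it is
approximately bisimilar to the concrete system, and the usual route to complete
abstractions is incremental stability. Suppose that each mode shrinks the distance
between two trajectories by a factor $\mu\kappa^k$ in $k$ steps. By the argument of
Morse \cite{Morse}, stability survives switching if the dwell time exceeds
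\begin{equation}\label{tau}
\tau:=\frac{\ln\mu}{\ln(1/\kappa)}.
\end{equation}
Under a condition of this type, Girard, Pola, and Tabuada \cite{GPT} obtain complete
finite abstractions by adding a dwell-time counter to the state.

Swikir and Zamani \cite{SZ} made this construction compositional. Each subsystem is
abstracted separately and carries its own counter, and a small-gain condition
controls the error of the interconnection. A network with $N$ counters, however,
behaves quite differently from a network with one. The subsystems can switch one
after another, and this wave of switches can follow a perturbation through the
graph. This leads to the question studied here: \emph{if all frozen modes of the
network are incrementally stable, what replaces the threshold $\tau$, and how does
it depend on the graph?}

Several related compositional results are available. The work in \cite{SZ2} uses
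dissipativity in place of small gains, and \cite{Lavaei} treats stochastic switched
networks. The results in \cite{Sharifi} give size-independent continuous
abstractions under arbitrary switching and a spectral small-gain condition. Relaxed
small-gain conditions are used in \cite{Noroozi}, and compositional bisimulations
for stochastic networks are obtained in \cite{Saharsh}. On the stability side,
\cite{YL} proves a small-gain theorem for two switched systems. All of these give
sufficient conditions. From stability of the frozen modes alone, the best general
bound that we know comes from merging the $N$ switching signals into one with
average dwell time $k_d/N$ \cite{HM}. It reads $k_d>N\tau$ and ignores the graph.

The main contribution of this work is an exact answer for every directed graph.
We show that a switch can cost a factor $\mu$ only as part of a causal chain of
switches, and that some network pays this factor at every link of the chain
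(Theorem~\ref{thm:lip}). Let $\lambda$ be the largest long-run density of such
chains. If $\lambda\tau<1$, the interconnected grid abstractions of \cite{SZ}
achieve every precision (Theorem~\ref{thm:pos}). If $\lambda\tau\ge1$, some network
on the same graph, with the same $\mu$ and $\kappa$, has no sufficiently precise
complete finite abstraction of any kind (Theorem~\ref{thm:neg}). For $\tau\ge2$, the
resulting threshold for $k_d$ is $N\tau$ on rings and on connected graphs with
two-way coupling, about $2\tau^2$ on long directed paths, and of order $\tau2^\tau$
on deep binary trees directed towards the root. We also find the smallest radius
over which neighbors have to share their dwell time for the threshold $\tau$ to be
valid on all graphs (Corollary~\ref{cor}). Finally, a case study shows that, even
when abstractions exist, local dwell times can force their factors to be
exponentially large.

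Necessity is meant in the worst case over nonlinear networks of unrestricted
dimension. A particular network, or the subclass of linear networks, may tolerate
faster switching. Our chains are in the spirit of Lamport's causal order
\cite{Lamport}. We also use two standard tools: the cycle decomposition behind
optimal cycle means \cite{Karp78}, and the supremum construction of converse
Lyapunov theory. The Appendix collects the notation.

\section{Preliminaries}

\subsection{Interconnected Discrete-Time Switched Systems}
Let $G$ be a directed graph on $[1;N]$. An edge $j\to i$ means that subsystem $i$
may read the state of subsystem $j$. We write $d(j,i)\in\N\cup\{\infty\}$ for the
length of a shortest path from $j$ to $i$, and $B_r(i)=\{j:d(j,i)\le r\}$.

\begin{definition}
A network $\Sigma=\mathcal I(\Sigma_1,\dots,\Sigma_N)$ on $G$ consists of compact
boxes $\X_i$, finite mode sets $P_i$, and maps
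$f_{i,p_i}:\X_i\times\prod_{j\to i}\X_j\to\X_i$ for $p_i\in P_i$. Subsystem
$\Sigma_i$ has its state as output and evolves according to
\[
x_i(k+1)=f_{i,\sw_i(k)}\big(x_i(k),w_i(k)\big),\qquad w_i=(x_j)_{j\to i}.
\]
\end{definition}

We put $\X=\prod_i\X_i$ and $P=\prod_iP_i$, and denote by $f_p:\X\to\X$ the map of
the network in mode $p\in P$. For a switching signal $\sw:\N\to P$, let
$\Phi^{\sw}_t=f_{\sw(t-1)}\circ\dots\circ f_{\sw(0)}$. Node $u$ \emph{switches} at
time $s\ge1$ if $\sw_u(s)\ne\sw_u(s-1)$.

Throughout, $\mu>1$ and $0<\kappa<1$ are fixed, and $\tau$ is given by \eqref{tau}.
The following is our only stability hypothesis.

\begin{assumption}\label{ass}
For all $p\in P$ and $k\in\N$, one has $\Lip(f_p^k)\le\mu\kappa^k$.
\end{assumption}

We denote by $\CC$ the class of networks on $G$ that satisfy Assumption~\ref{ass}.
The assumption is equivalent to the existence of multiple incremental Lyapunov
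functions with
\begin{equation}\label{lyap}
\|x-y\|\le V_p(x,y)\le\mu\|x-y\|,\qquad V_p(f_p(x),f_p(y))\le\kappa V_p(x,y).
\end{equation}
Indeed, one can take $V_p(x,y)=\sup_k\kappa^{-k}\|f_p^k(x)-f_p^k(y)\|$.

\subsection{Local and Shared Dwell Times}

\begin{definition}
Let $k_d\in\N_{\ge1}$ and $R\in\N$. Write $u\sim v$ if $u,v\in B_R(i)$ for some $i$.
A switching signal is admissible if $s'-s\ge k_d$ whenever $u$ switches at $s$, $v$
switches at $s'>s$, and $u\sim v$.
\end{definition}

Thus every ball of radius $R$, regarded as one switched system, has dwell time
$k_d$. Simultaneous switches are allowed. For $R=0$ we recover the \emph{local}
dwell time of \cite{SZ}.

\section{Transition Systems and Alternating Simulation Functions}

Following \cite{GPT,SZ}, we record the dwell-time constraint by counters.

\begin{definition}\label{def:ts}
The transition system $T(\Sigma)$ has states
$(x,p,l)\in\X\times P\times[0;k_d-1]^N$, input set $P$, and output $x$. The only
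input enabled at $(x,p,l)$ is $p$. It leads to every $(f_p(x),p',l')$ such that, for
each $i$, one of the following holds:
\begin{itemize}
\item $p_i'=p_i$ and $l_i'=\min\{l_i+1,k_d-1\}$;
\item $p_i'\ne p_i$, $l_i'=0$, and $l_j=k_d-1$ for all $j\sim i$.
\end{itemize}
\end{definition}

For $R=0$, this is the interconnection $\mathcal I(T_1(\Sigma_1),\dots,T_N(\Sigma_N))$
of \cite{SZ}. The mode sequence of a run that starts with modes and counters $(p,l)$
is said to be \emph{generated from} $(p,l)$. Every such sequence is admissible.
Conversely, every admissible $\sw$ is generated from $(\sw(0),l)$ with all
$l_i=k_d-1$. Note that the output of a run is determined by its initial state and
its inputs.

\begin{definition}
Let $\hat T$ be a transition system with input set $P$ and outputs in the vector
space containing $\X$. A relation between the states of $T(\Sigma)$ and $\hat T$ is
an $\varepsilon$-approximate bisimulation if, for every related pair,
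\begin{itemize}
\item the two outputs are at distance at most $\varepsilon$;
\item every transition from either state is matched by a transition from the other
one, with the same input and with related successors.
\end{itemize}
We call $\hat T$ a complete finite $\varepsilon$-abstraction if it has finitely many
states and such a relation relates every state of $T(\Sigma)$ to some state of
$\hat T$.
\end{definition}

Our positive result also provides the certificate used in \cite{SZ}.

\begin{definition}\label{def:asf}
Suppose that $\hat T$ has states $(\hat x,p,l)$ with output $\hat x$. A function
$\mathcal V_{p,l}(x,\hat x)\ge\|x-\hat x\|$ is an alternating simulation function
from $\hat T$ to $T(\Sigma)$ if there are $0<\tilde\sigma<1$ and
$\tilde\varepsilon\ge0$ such that every transition $(x,p,l)\to(x',p',l')$ is matched,
from every $(\hat x,p,l)$, by a transition to some $(\hat x',p',l')$ with the same
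input and
\[
\mathcal V_{p',l'}(x',\hat x')\le
\max\{\tilde\sigma\mathcal V_{p,l}(x,\hat x),\tilde\varepsilon\}.
\]
\end{definition}

This one-sided property can always be achieved by adding transitions to a grid
abstraction. For that reason, our converse results concern complete abstractions.

\section{Compositionality Result}

In this section, we determine how the switches of different subsystems combine to
amplify a perturbation.

\subsection{Chains of Switches}

\begin{definition}
A chain with $n\ge0$ links consists of integer times $s_0<\dots<s_n$, nodes
$i_0,\dots,i_n$ called carriers, and nodes $u_0,\dots,u_{n-1}$ called witnesses, such
that the gaps $g_a=s_{a+1}-s_a$ satisfy
\begin{equation}\label{chain}
d(i_a,i_{a+1})\le g_a,\qquad d(u_a,i_{a+1})\le g_a-1,\qquad 0\le a<n.
\end{equation}
\begin{itemize}
\item It is a chain of $\sw$ if $s_0\ge1$ and each $u_a$ switches at $s_a$.
\item It is admissible if $s_b-s_a\ge k_d$ whenever $a<b$ and $u_a\sim u_b$.
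\item A periodic chain with $n\ge1$ links and period $L$ is indexed by $a\in\Z$ and
satisfies \eqref{chain} and $(s_{a+n},i_{a+n},u_{a+n})=(s_a+L,i_a,u_a)$ for all $a$.
\end{itemize}
\end{definition}

One may think of a perturbation that sits at $i_a$ at time $s_a$. At that moment
$u_a$ switches, and the effect of the switch meets the perturbation at $i_{a+1}$ at
time $s_{a+1}$. Chains of admissible signals are admissible.

For $t\ge1$, let $h_{\sw}(i,t)$ be the largest number of links of a chain of $\sw$
with $(i_n,s_n)=(i,t)$, and let $h_{\sw}(t)=\max_ih_{\sw}(i,t)$. The next theorem
shows that this number determines the worst-case sensitivity.

\begin{theorem}\label{thm:lip}
Fix $G$, the mode sets, a switching signal $\sw$, and $t\ge1$. Then
\[
\max_{\Sigma}\ \Lip(\Phi^{\sw}_t)=\kappa^t\mu^{1+h_{\sw}(t)},
\]
where the maximum is over all $\Sigma\in\CC$ with these mode sets.
\end{theorem}

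The lower bound, and later Theorem~\ref{thm:neg}, use a network built from a finite
chain with $s_0\ge1$ or from a periodic chain. We call it a \emph{relay network}. It
amplifies a signal at each link, but only after receiving evidence that the witness
has switched.

Label the modes so that $P_i=[0;|P_i|-1]$, and let $\delta=1/\max_i|P_i|$. Choose a
gain $\nu\in[1,\mu]$ and, for each link, a \emph{gate}
\begin{equation}\label{gate}
\psi_a:\R_{\ge0}\times[0,1]\to[0,1],\qquad \Lip(\psi_a)\le1,\qquad\psi_a(\cdot,0)=0.
\end{equation}
The state of the network consists of scalar registers with values in $[0,1]$, each
stored at a node. There are two kinds.

\emph{Detectors.} For link $a$, write $g=g_a$ and $u=u_a$. By \eqref{chain}, there
is a lazy walk $u=q_1,\dots,q_g=i_{a+1}$. Store a register $b_0$ at $q_1$, and a
register $b_m$ at $q_m$ for $1\le m<g$. Different links use different registers.
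Set
\[
e_1=\kappa|b_0-\delta p_u|,\qquad e_m=\kappa b_{m-1}\quad(2\le m\le g),
\]
and use the updates $b_0^+=\delta p_u$ and $b_m^+=e_m$ for $1\le m<g$. Node $q_m$ can
compute $e_m$ from its mode, its state, and its internal input. In particular,
$E_a:=e_g$ is available at $i_{a+1}$. For every initial state,
\begin{equation}\label{det}
E_a(k)=\delta\kappa^{g_a}\,\big|\sw_{u_a}(k-g_a+1)-\sw_{u_a}(k-g_a)\big|,
\qquad k\ge g_a.
\end{equation}

\emph{Track.} By \eqref{chain}, there is a lazy walk $v(k)$ with $v(s_a)=i_a$. Store a
register $z_k$ at $v(k)$, with
\begin{equation}\label{track}
z_k^+=\kappa z_{k-1}\quad(s_a<k<s_{a+1}),\qquad
z_{s_{a+1}}^+=\psi_a(\nu\kappa z_{s_{a+1}-1},E_a).
\end{equation}
For a periodic chain, all choices are made periodically, and the indices $k$ and $a$
are read modulo $L$ and $n$. For a finite chain, we store $z_0,\dots,z_{s_0}$ at
$i_0$ and complete \eqref{track} by
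\[
z_0^+=0,\qquad z_k^+=\kappa z_{k-1}\quad(0<k<s_0),\qquad
z_{s_0}^+=\min\{\nu\kappa z_{s_0-1},1\}.
\]
A node that has received no register is given one with update $0$.

\begin{lemma}\label{lem:relay}
Every relay network belongs to $\CC$.
\end{lemma}

\begin{proof}
By construction, it is a network on $G$. Freeze the mode and take two trajectories
at initial distance $D$. Let $\Delta r(t)$ be the absolute difference between their
values of a quantity $r$ at time $t$. Since $\Delta b_0(t)=0$ for $t\ge1$, induction
on $m$ gives $\Delta b_m(t)\le\kappa^tD$ and $\Delta e_m(t)\le\kappa^{t+1}D$.

Consider $z_{s_{a+1}}(t)$. If $t>g_a$, then $E_a(t-1)=0$ by \eqref{det}, so this
register is zero on both trajectories. If $1\le t\le g_a$, the indices
$s_{a+1}-t+1,\dots,s_{a+1}-1$ lie strictly between $s_a$ and $s_{a+1}$. Hence
$z_{s_{a+1}-1}(t-1)=\kappa^{t-1}z_{s_{a+1}-t}(0)$, and \eqref{gate} gives
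\[
\Delta z_{s_{a+1}}(t)\le\max\{\nu\kappa^tD,\Delta E_a(t-1)\}\le\mu\kappa^tD.
\]
For a finite chain, $\Delta z_k(t)\le\kappa^tD$ for $k<s_0$, and therefore
$\Delta z_{s_0}(t)\le\mu\kappa^tD$. The remaining track registers obey
$z_k^+=\kappa z_{k-1}$, so they inherit the bound $\mu\kappa^tD$ by induction on $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
\emph{Upper bound.} Let $x,y$ be two trajectories under $\sw$. We show by induction
on $t\ge1$ that, for all $i$,
\begin{equation}\label{ind}
\|x_i(t)-y_i(t)\|\le\kappa^t\mu^{1+h_{\sw}(i,t)}\|x(0)-y(0)\|.
\end{equation}
Let $r$ be the largest time in $[1;t-1]$ at which some node $u$ with
$d(u,i)\le t-r-1$ switches. Put $r=0$ if there is no such time.

Let $r\le k<t$ and $j\in B_{t-k-1}(i)$. By maximality of $r$, node $j$ does not
switch in $[r+1;k]$, so $\sw_j(k)=\sw_j(r)$. Moreover, $j$ and its in-neighbors lie
in $B_{t-k}(i)$. Induction on $k\in[r;t]$ now shows that $x(k)$ and
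$f_{\sw(r)}^{k-r}(x(r))$ agree on $B_{t-k}(i)$. In particular,
$x_i(t)=(f_{\sw(r)}^{t-r}(x(r)))_i$, and likewise for $y$.

This component of $f_{\sw(r)}^{t-r}$ depends only on the coordinates in
$B_{t-r}(i)$. As $\X$ is a product, we may replace the other coordinates of $y(r)$ by
those of $x(r)$. Assumption~\ref{ass} then gives
\[
\|x_i(t)-y_i(t)\|\le\mu\kappa^{t-r}\max_{j\in B_{t-r}(i)}\|x_j(r)-y_j(r)\|.
\]
If $r=0$, this proves \eqref{ind}. If $r\ge1$ and $j\in B_{t-r}(i)$, every chain of
$\sw$ that ends at $(j,r)$ extends to $(i,t)$ by a link with witness $u$. Thus
$h_{\sw}(j,r)+1\le h_{\sw}(i,t)$, and the induction hypothesis yields \eqref{ind}.

\emph{Lower bound.} Take a chain of $\sw$ with $n=h_{\sw}(t)$ links and $s_n=t$.
Build its relay network with $\nu=\mu$ and $\psi_a(\zeta,e)=\min\{\zeta,e\}$. By
\eqref{det}, $E_a(s_{a+1}-1)\ge\delta\kappa^{g_a}$ for every initial state. Hence, for
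all sufficiently small $z_0(0)\ge0$, no minimum truncates the sequence
$z_0(0),z_1(1),\dots,z_t(t)$, and $z_t(t)=\kappa^t\mu^{n+1}z_0(0)$.
Lemma~\ref{lem:relay} completes the proof.
\end{proof}

\subsection{The Switching Density of a Graph}

\begin{definition}
The switching density $\lambda=\lambda(G,k_d,R)$ is the supremum of $n/L$ over all
admissible periodic chains with $n$ links and period $L$.
\end{definition}

A chain that stays at one node with gaps $k_d$ is admissible, so
$1/k_d\le\lambda\le1$. We will use bounds of the form
\begin{equation}\label{count}
n\le\rho\,(s_n-s_0)+K\qquad\text{for every finite admissible chain.}
\end{equation}

\begin{lemma}\label{lem:density}
The supremum $\lambda$ is attained and computable, and \eqref{count} holds with
$\rho=\lambda$ and some finite $K$.
\end{lemma}

\begin{proof}
Reducing every gap larger than $\max\{N,k_d\}$ to this value preserves
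\eqref{chain}, admissibility, and periodicity, and does not increase durations. We
may therefore code the links by letters $(i_a,u_a,g_a,i_{a+1})$ from a finite
alphabet. Since gaps are at least one, a word codes an admissible chain if and only
if all its subwords of at most $k_d+1$ consecutive letters do.

Let $\Gamma$ be the finite graph whose vertices are the admissible words of length
$k_d$. Each admissible word of length $k_d+1$ is an edge from its prefix to its
suffix, and its duration is its last gap. Admissible periodic chains correspond to
closed walks with $n$ edges and total duration $L$. Closed walks decompose into
simple cycles, so $\lambda$ is the maximum of $n/L$ over the simple cycles of
$\Gamma$. A chain with $n\ge k_d$ links gives a walk with $n-k_d$ edges and duration at
most $s_n-s_0$. Removing simple cycles from it leaves fewer than $|\Gamma|$ edges,
where $|\Gamma|$ is the number of vertices. So we can take $K=k_d+|\Gamma|$.
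\end{proof}

Next, we evaluate the density for local dwell times. Let $W_m(i)$ be the sum of the
$m$ smallest among the $N$ numbers $d(u,i)+1$, $u\in[1;N]$. It may be infinite.

\begin{proposition}\label{prop:local}
Let $R=0$.
\begin{enumerate}[(a)]
\item The bound \eqref{count} holds with $\rho=N/k_d$ and $K=N$. If $N\ge2$ and a
closed walk of length $\ell$ visits all nodes, then
$N/\max\{k_d,\ell\}\le\lambda\le N/k_d$.
\item If $G$ is acyclic, then
\[
\lambda=\max_{i,m\in[1;N]}\ \frac{m}{\max\{k_d,W_m(i)\}}.
\]
\item If $k_d\ge2$, then $\lambda=1$ if and only if $G$ has a simple cycle with at
least $k_d$ nodes.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each node is a witness at most $(s_n-s_0)/k_d+1$ times. This gives
\eqref{count}, and hence $\lambda\le N/k_d$. For the lower bound, list the nodes as
$i_0,\dots,i_{N-1}$ in the order of their first visits, and continue cyclically. Take
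$u_a=i_{a+1}$ and $g_a=d(i_a,i_{a+1})$. These $N$ gaps sum to at most $\ell$. Enlarge
one of them so that the period is $\max\{k_d,\ell\}$. Each node is a witness once per
period, so the chain is admissible.

(b) In an acyclic graph, all carriers of a periodic chain equal one node $i$.
Condition \eqref{chain} becomes $g_a\ge d(u_a,i)+1$. If $W_m(i)<\infty$, we can use the
$m$ nearest nodes in turn as witnesses, with period $\max\{k_d,W_m(i)\}$. This proves
the lower bound.

For the upper bound, let $m$ be the largest integer with $W_m(i)\le k_d$. It exists
because $W_1(i)=1$. If $u_a,\dots,u_{a+m}$ are distinct, the $m+1$ links starting at
$a$ last at least $W_{m+1}(i)=\max\{k_d,W_{m+1}(i)\}$. Otherwise, admissibility shows
that the $m$ links starting at $a$ last at least $k_d=\max\{k_d,W_m(i)\}$. We can
thus cut the links $a\ge0$ into consecutive blocks, each with a ratio of links to
duration no larger than the claimed maximum. The same bound follows for $n/L$.

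(c) By Lemma~\ref{lem:density}, $\lambda=1$ if and only if some admissible periodic
chain has all gaps equal to one. In such a chain $u_a=i_{a+1}$, so the carriers form
a lazy walk whose repeated nodes are at least $k_d$ steps apart. A closest pair of
repetitions encloses a simple cycle with at least $k_d$ nodes. Conversely, running
around such a cycle gives a chain of this kind.
\end{proof}

For shared dwell times, the worst case over all graphs has a closed form.

\begin{proposition}\label{prop:shared}
Let $\rho_*=1/\min\{k_d,1+R/2\}$. On every graph, \eqref{count} holds with
$\rho=\rho_*$ and $K=1$. On some graph with in-degrees at most two,
$\lambda=\rho_*$.
\end{proposition}

\begin{proof}
Suppose that two consecutive gaps of an admissible chain satisfy
$g_a+g_{a+1}\le R+1$. By \eqref{chain},
\[
d(u_a,i_{a+2})\le g_a-1+g_{a+1}\le R,\qquad d(u_{a+1},i_{a+2})\le R.
\]
Then $u_a\sim u_{a+1}$, and so $g_a\ge k_d$. Consequently, either $g_a\ge k_d$ or
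$g_a+g_{a+1}\ge R+2$. Starting from the first link, we can therefore cut the chain
into blocks of one or two links with mean gap at least $1/\rho_*$, leaving at most
one link. This proves \eqref{count}, and hence $\lambda\le\rho_*$.

Since $\lambda\ge1/k_d$ on every graph, it remains to find a graph with
$\lambda\ge2/Q$, where $Q=R+2$. Take the directed cycle on $\Z/(k_dQ)\Z$. At each node
$jQ$, attach a separate directed path with $R$ edges that starts at a node $y_j$ and
ends at $jQ$. If $R=0$, then $y_j=jQ$. Alternate between two links:
\begin{itemize}
\item from carrier $jQ$ to carrier $jQ+1$, with gap $1$ and witness $jQ+1$;
\item from carrier $jQ+1$ to carrier $(j+1)Q$, with gap $R+1$ and witness $y_{j+1}$.
\end{itemize}
Within $R$ steps, node $jQ+1$ reaches exactly $jQ+1,\dots,jQ+Q-1$, and $y_j$ reaches
exactly the nodes of its attached path. These sets are pairwise disjoint, so distinct
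witnesses are not related by $\sim$. Each witness recurs after $k_dQ\ge k_d$ steps.
The chain is therefore admissible, and its density is $2/Q$.
\end{proof}

\section{Construction of Finite Abstractions}

We use the grid construction of \cite{SZ}, which treats one subsystem at a time.

\begin{definition}
Let $0<\eta\le\min_i\mathrm{span}(\X_i)$. The finite subsystem $\hat T_i$ has states
$(\hat x_i,p_i,l_i)\in[\X_i]_\eta\times P_i\times[0;k_d-1]$, output $\hat x_i$, and
internal input $\hat w_i=(\hat x_j)_{j\to i}$. Under the input $p_i$, it can move to
every $\hat x_i'\in[\X_i]_\eta$ with
\[
\|\hat x_i'-f_{i,p_i}(\hat x_i,\hat w_i)\|\le\eta.
\]
Modes and counters evolve as in Definition~\ref{def:ts}. For $R>0$, this requires
reading the counters $l_j$, $j\sim i$. We write
$\hat T_\eta=\mathcal I(\hat T_1,\dots,\hat T_N)$.
\end{definition}

The next theorem turns any bound on chains into a bound on the precision.

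\begin{theorem}\label{thm:pos}
Let $\Sigma\in\CC$, and suppose that \eqref{count} holds with $\rho,K\ge0$ and
$\rho\tau<1$. Put $\sigma=\kappa\mu^\rho<1$ and $M=\mu^{K+1}$. Then
\[
\mathcal V_{p,l}(x,\hat x):=\sup\big\{\sigma^{-t}
\|\Phi_t^{\sw}(x)-\Phi_t^{\sw}(\hat x)\|:\ t\in\N,\ \sw\text{ generated from }(p,l)\big\}
\]
is an alternating simulation function from $\hat T_\eta$ to $T(\Sigma)$. Moreover,
$\hat T_\eta$ is a complete finite $\varepsilon$-abstraction with
$\varepsilon=M\eta/(1-\sigma)$.
\end{theorem}

\begin{proof}
For admissible $\sw$, we have $h_{\sw}(t)\le\rho t+K$. Theorem~\ref{thm:lip} gives
$\Lip(\Phi_t^{\sw})\le M\sigma^t$. Thus $\mathcal V_{p,l}$ is a metric on $\X$ with
\[
\|x-\hat x\|\le\mathcal V_{p,l}(x,\hat x)\le M\|x-\hat x\|.
\]
Let $(p',l')$ be a successor of $(p,l)$. Prefixing $p$ to a signal generated from
$(p',l')$ gives a signal generated from $(p,l)$. Hence
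$\mathcal V_{p',l'}(f_p(x),f_p(\hat x))\le\sigma\mathcal V_{p,l}(x,\hat x)$. By the
triangle inequality, \emph{every} abstract successor $\hat x'$ satisfies
\begin{equation}\label{dec}
\mathcal V_{p',l'}(f_p(x),\hat x')\le\sigma\mathcal V_{p,l}(x,\hat x)+M\eta,
\end{equation}
and at least one such successor exists. By distinguishing whether
$\mathcal V_{p,l}(x,\hat x)$ exceeds $2\varepsilon$, we obtain
Definition~\ref{def:asf} with $\tilde\sigma=(1+\sigma)/2$ and
$\tilde\varepsilon=(1+\sigma)\varepsilon$.

Relate $(x,p,l)$ to $(\hat x,p,l)$ if $\mathcal V_{p,l}(x,\hat x)\le\varepsilon$. The
two systems have the same successors $(p',l')$, and
$\sigma\varepsilon+M\eta=\varepsilon$. By \eqref{dec}, this relation is an
$\varepsilon$-approximate bisimulation. Every $x$ is within $\eta$ of a grid point
$\hat x$, and then $\mathcal V_{p,l}(x,\hat x)\le M\eta\le\varepsilon$.
\end{proof}

Now we show that no other construction, compositional or not, can relax the
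condition $\lambda\tau<1$. The statement includes the boundary case.

\begin{theorem}\label{thm:neg}
If $\lambda\tau\ge1$, there are a piecewise affine network $\Sigma\in\CC$, with four
modes per subsystem, and $\varepsilon_0>0$ such that $T(\Sigma)$ has no complete
finite $\varepsilon_0$-abstraction. In fact, no $\varepsilon_0$-approximate
bisimulation with a finite system relates the state $(x,p,l)=(0,0,0)$ to any state.
\end{theorem}

\begin{proof}
We tune a periodic relay network so that it stores a real number without loss, and
let the switching signal add to or subtract from this number.

\emph{The network.} By Lemma~\ref{lem:density}, there is an admissible periodic
chain with $L\le n\tau$. After doubling the period and shifting time, we may assume
that $n\ge2$ and $s_0\ge k_d$. Take $P_i=[0;3]$, so that $\delta=1/4$, and set
\[
\nu=\kappa^{-L/n}\in(1,\mu],\qquad c=\delta\kappa^{g_0},\qquad
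\alpha=\delta\kappa^{2L}/10,\qquad\beta=\alpha/\sqrt2.
\]
Let $\psi_a(\zeta,e)=\min\{\zeta,e\}$ for $1\le a<n$, and let
\[
\psi_0(\zeta,e)=\min\Big\{e,\ \max\big\{0,\ \zeta-\alpha,\
\min\{e-c,\zeta+\beta\}\big\}\Big\}.
\]
These gates satisfy \eqref{gate}, so the relay network $\Sigma$ belongs to $\CC$.
Since $10\alpha\le c$,
\begin{equation}\label{psi}
\psi_0(\zeta,c)=\max\{0,\zeta-\alpha\},\qquad\psi_0(\zeta,2c)=\zeta+\beta,
\qquad0\le\zeta\le9\alpha.
\end{equation}

\emph{The stored number.} Call $\sw$ \emph{scheduled} if $\sw(0)=0$, its switches are
exactly those of $u_a$ at $s_a$ for $a\ge0$, and each switch changes the mode label
by $1$ or $2$ in absolute value. Both sizes are available from every mode in $[0;3]$.
Scheduled signals are generated from $(p,l)=(0,0)$, because the chain is admissible
and $s_0\ge k_d$.

Start from $x(0)=0$, and put $\theta_m=s_1+mL$ and $\xi_m=z_{s_1}(\theta_m)$. Suppose
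that $\xi_m\le9\alpha$, and follow $z_k(k)$ from $k=\theta_m$ to $k=\theta_{m+1}$. At each
gate, the first argument is at most $9\alpha\nu^n<\delta\kappa^L$. The second argument
is at least $\delta\kappa^L$ by \eqref{det}. So the gates $\psi_1,\dots,\psi_{n-1}$
return their first arguments, and $\psi_0$ receives $\zeta=\nu^n\kappa^L\xi_m=\xi_m$.
By \eqref{det} and \eqref{psi},
\begin{equation}\label{rec}
\xi_{m+1}=\begin{cases}
\max\{0,\xi_m-\alpha\}&\text{if the switch at }s_0+(m+1)L\text{ has size }1,\\
\xi_m+\beta&\text{if it has size }2.
\end{cases}
\end{equation}
This switch lies strictly between $\theta_m$ and $\theta_{m+1}$, since $n\ge2$.

Choose size $2$ for it exactly when $\xi_m<5\alpha$, and choose size $1$ for all other
switches. Since $f_0(0)=0$, we have $x(s_0)=0$ and thus $\xi_0=0$. By \eqref{rec},
$\xi_m\le6\alpha$ for all $m$, and $\xi_m\in[4\alpha,6\alpha]$ for all large $m$.

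\emph{Repeating a loop.} Suppose that an $\varepsilon$-approximate bisimulation
relates $(0,0,0)$ to a state of a finite system $\hat T$. Match the run above by a run
of $\hat T$. There are large $m<m'$ for which this run is in the same state $\hat\chi$
at times $\theta_m$ and $\theta_{m'}$, and $\sw(\theta_m)=\sw(\theta_{m'})$. The
displacement $D=\xi_{m'}-\xi_m$ equals $n_+\beta-n_-\alpha$, where $n_\pm\in\N$ are not
both zero. It is nonzero because $\alpha/\beta$ is irrational.

Let $J$ be the least positive integer with $J|D|>\alpha$, and let $\hat T$ traverse its
loop from $\hat\chi$ to $\hat\chi$ a total of $J$ times. The system $T(\Sigma)$ has to
match this from its state at time $\theta_m$, with the same inputs. Since
$\sw(\theta_m)=\sw(\theta_{m'})$ and $L$ divides $\theta_{m'}-\theta_m$, the resulting
input sequence is again the beginning of a scheduled signal. In traversal
$j=0,\dots,J-1$, the stored numbers are $\xi_r+jD$ for $r\in[m;m']$. Indeed, these
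numbers lie in $[3\alpha,7\alpha]$, where \eqref{rec} acts by translations.

Thus two concrete states with $z_{s_1}=\xi_m$ and $z_{s_1}=\xi_m+JD$ are both related to
$\hat\chi$. It follows that $2\varepsilon\ge J|D|>\alpha$, and we can take
$\varepsilon_0=\alpha/2$.
\end{proof}

\begin{remark}
The proof works for any admissible periodic chain with $L\le n\tau$. Suppose that its
carriers are not all equal, as in Proposition~\ref{prop:local}(a). The track is the
only cycle of dependencies among the registers, and it is then not contained in one
node. Each subsystem, driven by its internal input, therefore forgets its initial
state in finitely many steps under arbitrary switching. In this case the obstruction
comes entirely from the interconnection.
\end{remark}

Combining these results, we obtain the answer to the question in the introduction.

\begin{corollary}\label{cor}
For all $G$, $k_d$, and $R$, the following are equivalent:
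\begin{enumerate}[(i)]
\item $\lambda(G,k_d,R)\,\tau<1$;
\item for every $\Sigma\in\CC$ and $\varepsilon>0$, the interconnection $\hat T_\eta$
is a complete finite $\varepsilon$-abstraction for all sufficiently small $\eta$;
\item every $\Sigma\in\CC$ has a complete finite $\varepsilon$-abstraction for every
$\varepsilon>0$.
\end{enumerate}
In particular, the following hold.
\begin{enumerate}[(a)]
\item Let $R=0$. On a directed ring with $\tau\ge1$, and on a connected graph whose
edges all go both ways with $\tau\ge2$, condition (i) reads $k_d>N\tau$.
\item Let $R=0$ and $\tau\ge1$. On an acyclic graph, condition (i) reads
$k_d>m_*\tau$, where $m_*$ is the largest $m$ with $\min_iW_m(i)\le m\tau$. On a directed
path, $m_*=\min\{N,\lfloor2\tau\rfloor-1\}$. On a complete binary tree directed towards
its root, with more than $\lceil\tau\rceil$ levels,
$2^{\lfloor\tau\rfloor}-1\le m_*<2^{\lceil\tau\rceil+1}$.
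\item Condition (i) holds on all graphs if and only if $k_d>\tau$ and $R>2\tau-2$. In
that case, for every $N$, every $G$, and every $\Sigma\in\CC$, the abstraction
$\hat T_\eta$ has precision
\[
\varepsilon=\frac{\mu^2\eta}{1-\kappa\mu^{\rho_*}},\qquad
\rho_*=\frac1{\min\{k_d,1+R/2\}}.
\]
\item Deciding (i) from $G$ and $k_d$ is coNP-hard, already for $R=0$, $\mu=2$, and
$\kappa=1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:density} and Theorem~\ref{thm:pos} show that (i) implies (ii), which
implies (iii). By Theorem~\ref{thm:neg}, (iii) implies (i).

For (a), the case $N=1$ has $\lambda=1/k_d$. For $N\ge2$, apply
Proposition~\ref{prop:local}(a) with $\ell=N$ on the ring, and with a tour of a
spanning tree, $\ell=2N-2$, in the other case. In both cases $\ell\le N\tau$, so
$\lambda\tau\ge1$ exactly when $k_d\le N\tau$.

For (b), Proposition~\ref{prop:local}(b) shows that $\lambda\tau\ge1$ if and only if
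$k_d\le m\tau$ and $W_m(i)\le m\tau$ for some $i,m$. On the path,
$\min_iW_m(i)=m(m+1)/2$. On the tree, the minimum is attained at the root, where
$W_m/m$ is nondecreasing in $m$. For $m=2^r-1$, one has $W_m=(r-1)2^r+1$, so
$r-1<W_m/m\le r$. Take $r=\lfloor\tau\rfloor$ and $r=\lceil\tau\rceil+1$.

Part (c) follows from Proposition~\ref{prop:shared} and Theorem~\ref{thm:pos}. For
(d), we have $\tau=1$. With $k_d=N\ge2$, Proposition~\ref{prop:local}(c) shows that (i)
fails exactly when $G$ has a Hamiltonian cycle. Deciding this is NP-complete
\cite{Karp72}.
\end{proof}

\section{Case Study}

Relay networks may have large dimension. We now show that waves of switches also
matter for identical planar subsystems, and that they affect the size of
abstractions however long the local dwell time is. We borrow the layout of the
circular road in \cite{SZ}, with two cells and two modes per subsystem. The dynamics
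are chosen for illustration and do not model traffic.

Let $N\ge2$, $i\in\Z/N\Z$, $\X_i=[0,1]^2$, and $P_i=\{0,1\}$. With $\varphi(r)$ the
distance from $r$ to $2\Z$, consider
\[
\Sigma_i:\qquad x_{i,1}^+=\varphi\big(\tfrac13\,27^{p_i}x_{i-1,2}\big),\qquad
x_{i,2}^+=\tfrac13\,27^{-p_i}x_{i,1}.
\]
Each subsystem forgets its initial state in two steps. In either frozen mode, its
incremental gain from $x_{i-1,2}$ to $x_{i,2}$ is $1/9$. The functions
\[
V_p(x,y)=\max_i\max\big\{27^{1-p_i}|x_{i,1}-y_{i,1}|,\ 27|x_{i,2}-y_{i,2}|\big\}
\]
satisfy \eqref{lyap} with $\mu=27$ and $\kappa=1/3$. Hence $\tau=3$.

\begin{proposition}
Let $R=0$ and $\varepsilon\le1/18$. For every $k_d$, a complete finite
$\varepsilon$-abstraction of this ring has at least $2^{N^2}$ states. If $k_d\le N$,
no such abstraction exists.
\end{proposition}

\begin{proof}
Start with all modes equal to $1$ and all counters equal to $k_d-1$. Fix a node $j$,
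and let node $j+r$ switch to mode $0$ at time $2r-1$, for $r\in[1;N]$. Each node
switches once, so this signal is admissible for every $k_d$. The numbers
$y_r=3x_{j+r,2}(2r)$ satisfy
\begin{equation}\label{shift}
y_r=\varphi(3y_{r-1}),\qquad r\in[1;N].
\end{equation}
Let $C_m$ be the set of the $2^m$ numbers $\sum_{r=1}^mc_r3^{-r}$ with
$c_r\in\{0,2\}$. On this set, $y\mapsto\varphi(3y)$ shifts the digits. Within $m-1$
iterations, two distinct elements have different leading digits, and they are then
more than $1/3$ apart.

Consider the $2^{N^2}$ initial states with $x_{i,1}=0$ and $3x_{i,2}\in C_N$ for all
$i$. Any two of them differ at some node $j$, and the signal above drives their
outputs more than $1/9\ge2\varepsilon$ apart. They cannot be related to the same
abstract state. Otherwise, we could match the run of the first by an abstract run,
and that run by a run of the second with the same inputs, and the outputs would stay
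within $2\varepsilon$.

If $k_d\le N$, let each node go on switching every $N$ steps after its first switch.
This signal is admissible, and \eqref{shift} now holds for all $r\ge1$. The same
argument with $C_m$ requires at least $2^m$ abstract states for every $m$.
\end{proof}

In particular, if such an abstraction is an interconnection of $N$ finite
subsystems, one of them has at least $2^N$ states. The order $N^2$ of the exponent is
attained. For $R=0$ and $k_d=4N$, Proposition~\ref{prop:local}(a) and
Theorem~\ref{thm:pos} give precision $\varepsilon$ with
$\eta=\varepsilon(1-3^{-1/4})27^{-N-1}$. For fixed $\varepsilon$, the abstraction
$\hat T_\eta$ then has at most $(8N(1+1/\eta)^2)^N=2^{O(N^2)}$ states.

Now let the nodes share the dwell time $k_d=4$ within radius $R=6$. By
Corollary~\ref{cor}(c), the precision of $\hat T_\eta$ is
$729\eta/(1-3^{-1/4})<3036\eta$ for every $N$. Each finite subsystem needs at most
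$8(1+3036/\varepsilon)^2$ states, so $2^{O(N)}$ states suffice for the network at any
fixed precision.

\appendix
\section{Notation}
The set $\N$ includes zero, and $[a;b]=\{k\in\Z:a\le k\le b\}$. All norms are infinity
norms, and $\Lip(f)$ is the smallest Lipschitz constant of $f$ for these norms. The
$k$-th iterate of $f$ is $f^k$, and $r^+$ is the value of a state variable $r$ at the
next step. A compact box $S\subset\R^q$ is a product of nondegenerate compact
intervals, and $\mathrm{span}(S)$ is its shortest side length. We put
$[S]_\eta=S\cap\eta\Z^q$. If $0<\eta\le\mathrm{span}(S)$, every point of $S$ is within
$\eta$ of $[S]_\eta$. Graphs have no loops, and their paths, walks, and cycles are
directed. A lazy walk is a sequence of nodes in which each step either follows an
edge or stays in place.
\end{document}
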